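# Class-Incremental Gradient Flow on a Linear Head Has Exponential Worst-Case Sample Complexity for Every Frozen Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete key-value bottleneck freezes its encoder and keys and trains only its values. Sparse updates are meant to prevent forgetting, while shared keys provide generalization. We ask whether any frozen representation can guarantee both at polynomial cost. In our setting, inputs have $d$ binary attributes and the label is one attribute or its negation. A linear head is trained from zero by gradient flow on the summed cross-entropy, on one class and then on the other, for equal times that may be doubly exponential in $d$. We prove that for every frozen representation, of any dimension, every sample size up to $2^{cd}$ leaves test error at least $c$ on some input distribution, where $c>0$ is an absolute constant. That distribution may depend on the representation and has bounded class imbalance. By comparison, a lookup table reaches error $\varepsilon$ with $2^d/\varepsilon$ samples, and joint training needs only $\tilde O(d/\varepsilon)$. For one-pass SGD with the squared loss and $0/1$ targets, we prove a nearly tight bound with balanced classes: on any complement-closed task family whose lookup table has $N$ entries, worst-case risk $\varepsilon<1/4$ requires $\Omega(N^{1-O(\sqrt\varepsilon)})$ samples. Finally, a softmax-gated head learns the attribute tasks class-incrementally from $O(\log d/\varepsilon)$ samples.

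## 1 Introduction

A network trained on one class after another tends to lose the earlier classes (McCloskey and Cohen, 1989). A lookup table does not, since no two inputs share a parameter. For the same reason, it predicts nothing on unseen inputs. Much work has searched between these extremes for a representation with enough overlap to generalize and too little to forget (French, 1991; Javed and White, 2019; Bricken et al., 2023).

The discrete key-value bottleneck of Träuble et al. (2023) is a particularly direct attempt. A frozen encoder and frozen keys select a few value vectors, their average is the logit, and plain gradient descent updates the selected values. There is no replay and no use of task boundaries. In their experiments, class-incremental and shuffled training reach almost the same accuracy, at some cost relative to a linear probe trained on shuffled data. Their generalization bound starts from the training loss of the final model, so it does not control what the ordering does to that loss.

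This leaves open whether a better encoder, more codebooks or better keys could remove the cost. We show that in the worst case they cannot, and that the gap is exponential. The proof assumes neither sparsity nor discreteness, so it applies to every frozen representation followed by a linear head.

**Contributions:** For class-incremental gradient flow on the cross-entropy, as specified in Section 2, we prove that learning one of $d$ attributes under all input distributions takes $2^{\Omega(d)}$ samples. Unless the training budget is exponentially small, it also takes $2^{\Omega(d)}$ trainable parameters (Theorem 3.1). The bound concerns classification error and allows the representation to be tuned to the sample size. For one-pass least-squares SGD, we show that the lookup table is nearly optimal for every complement-closed task family (Theorem 3.2). We also show that, on attribute tasks, either joint training or a nonlinear head removes the exponential cost (Proposition 3.3).

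## 2 Encode, Freeze, Train Class by Class

**Step 1: Encoding.** Let $\mathcal X=\{-1,1\}^d$. A *frozen representation* is any map $\phi:\mathcal X\to\mathbb R^D$, with $D$ arbitrary. The logit and the kernel are
$$f(x)=\langle w,\phi(x)\rangle,\qquad K(x,x')=\langle\phi(x),\phi(x')\rangle .$$
A two-class key-value bottleneck with average pooling has this form. Here $\phi(x)$ is the average of the indicator vectors of the keys selected by $x$, and $w$ lists the difference between the two components of each value. The encoder, the projections and the keys affect only $\phi$. A bias term or a fixed preconditioner can also be absorbed into $\phi$.

**Step 2: Sampling.** An *attribute task* is a distribution of $(x,y)$ with an arbitrary input marginal and with $y=x_i$ or $y=-x_i$ for some $i$. The learner receives $n$ independent examples $(x^j,y^j)$, sorted by class.

**Step 3: Training.** Let $\ell(m)=\log(1+e^{-m})$, $\sigma(m)=1/(1+e^{-m})$ and
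$$F_\pm(w)=\sum_{j:\,y^j=\pm1}\ell\big(y^j\langle w,\phi(x^j)\rangle\big).$$
Starting from $w=0$, run
$$\dot w=-\nabla F_+(w)\ \text{ on }[0,t],\qquad \dot w=-\nabla F_-(w)\ \text{ on }[t,2t].\tag{1}$$
This is the small-step limit of SGD with the same batch size, learning rate and number of epochs in both phases. Up to that limit and label smoothing, it is the protocol of Träuble et al. with one class per phase.

The *error* is $\Pr[yf(x)\le0]$ for the final $f$, over the training sample and a fresh example. Breaking ties by a coin flip changes it by at most a factor of two.

## 3 Theoretical Analysis

Our main result is proved in Appendix A.

**Theorem 3.1.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\phi$ and $t>0$ satisfy $\log(2+t\max_x\|\phi(x)\|^2)\le2^{cd}$. Suppose that at least one of the following holds:*

1. *$n\le2^{cd}$;*
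2. *$D\le2^{cd/2}$ and $t\min_x\|\phi(x)\|^2\ge2^{-cd/2}$.*

*Then there is an attribute task in which each class has probability at least $c$ and training by (1) has error at least $c$.*

For the squared loss we can nearly determine the exponent. Let $\mathcal H$ be a family of $\{0,1\}$-valued functions on a finite set, closed under complement. Call two inputs equivalent if no $h\in\mathcal H$ separates them, and let $N\ge2$ be the number of equivalence classes. Thus $N$ is the size of the smallest lookup table that represents all of $\mathcal H$.

A task now consists of a nonconstant $h\in\mathcal H$ and distributions $\nu_y$ on $h^{-1}(y)$, for $y=0,1$. The learner sees $n$ independent examples from $\nu_0$ and then $n$ from $\nu_1$. Starting from zero, it makes one update $w\leftarrow w+\eta_j(y-f(x))\phi(x)$ per example. We assume $\|\phi(x)\|\le1$ and allow any fixed schedule $\eta_j\in[0,1]$. With one-hot targets, $f$ is the output for the second class. The risk is $\frac12\sum_y\mathbb E_{x\sim\nu_y}(f(x)-y)^2$, averaged over training samples. The constant prediction $1/2$ has risk $1/4$.

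**Theorem 3.2.** *If this learner has risk at most $\varepsilon<1/4$ on every task, then*
$$n\ge(1-\sqrt{2\varepsilon})\,(N/2)^p,\qquad p=\log_2\!\big(1+(1-\rho)^2\big),\qquad\rho=\sqrt{\tfrac{2\varepsilon}{1-2\varepsilon}} .$$
*Here $p>0$ and $p=1-O(\sqrt\varepsilon)$. The lookup table with $N$ entries has risk at most $N/(2en)$.*

The proof is in Appendix B. The following upper bounds, proved in Appendix C, locate the source of the difficulty.

**Proposition 3.3.** *On every attribute task, for $n\ge2$:*

*(a) A bottleneck with $d$ codebooks of two keys, trained by gradient flow on $F_++F_-$ for time $d^2$, has error $O((d\log n+\log^2n)/n)$.*

*(b) A bottleneck with one key per input, trained by (1), has error at most $2^d/(en)$.*

*(c) Let $f_z(x)=\sum_l\operatorname{softmax}(z)_l\,l(x)$, where $l$ ranges over the $2d$ functions $\pm x_i$. Trained by (1) in the parameter $z$, with $t\ge32d^2$, it has error at most $4(1+\log 2d)/n$.*

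**Implications for Key-Value Bottlenecks:** At a small constant error, the best frozen representation has class-incremental sample complexity $2^{\Theta(d)}$ under (1). A bottleneck with only $2d$ keys needs $\tilde O(d)$ samples when trained jointly. Any worst-case class-incremental guarantee with polynomial sample size must therefore restrict the input distribution, adapt the representation to it, or change the decoder or the training protocol.

**Outline of the Proof:** Suppose first that many feature vectors share a substantial common direction. An extremal choice of such a set makes its features nearly indistinguishable in every other direction. A task that splits this set then loses its first class to its second.

If no such set exists, training examples barely interact. Either the logit is dominated by noise, or it is close to a sum of one fixed vote per example. The votes can have any signs and scales, so they might still succeed through cancellation. We show that success would let us pass repeatedly to subsets on which the votes cancel less. This cannot continue indefinitely, and the subset on which it stops yields a hard task.

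## 4 Related Work

The trade-off between overlap and forgetting goes back at least to French (1991). It motivates sparse memories (Bricken et al., 2023; Träuble et al., 2023) and meta-learned representations (Javed and White, 2019). The closest formal result we know is due to van Deventer and Bosman (2024). They show that a model needs exponentially many parameters if its gradients never vanish and are exactly orthogonal at distant inputs. They conjecture that polynomial-size models cannot learn continually without modifying the data or the algorithm. Theorem 3.1 proves a version of this conjecture for models that are linear in their trainable parameters and trained by (1). It needs no orthogonality assumption, and its sample bound holds for models of unlimited size.

For a given feature map, Doan et al. (2021) relate forgetting to kernel overlap, and Evron et al. (2022; 2023) construct task sequences that cause severe forgetting in linear models. Khademi Nori and Wang (2026) characterize a bias of separately trained softmax heads under Gaussian features. These results do not rule out a better representation. Knoblauch et al. (2020) and Chen et al. (2022) prove computational and memory barriers, and Peng and Risteski (2022) prove a barrier for proper feature learning. Attribute tasks face no memory or computational barrier, since $2d$ bits suffice to record the surviving hypotheses. Lower bounds for all kernels are also known in the i.i.d. setting (Ben-David et al., 2002; Daniely et al., 2014), but our tasks are easy there.

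We borrow three techniques. Lemma A.1 follows the sparse-vector approach to heavy-tailed random matrices of Guédon et al. (2017). The balancing step in Appendix A.5 is the entropy argument for Chang's inequality (Impagliazzo et al., 2014). Appendix B uses equilibrium measures from classical potential theory (Frostman, 1935).

## 5 Limitations and Extensions

**Hard Distributions.** The hard task may depend on $\phi$, $t$ and $n$. The theorems apply to each realization of random keys, but do not bound the average error over keys drawn after the task is fixed. They do not cover keys fitted to unlabelled target data, and they make no prediction about a particular benchmark.

**Constants and Class Balance.** The constant $c$ is very small, and the tasks in Theorem 3.1 may have a large constant class imbalance. We obtain balanced classes and a nearly sharp exponent only for the squared loss.

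**Training Rules.** Theorem 3.1 concerns (1). It does not cover finite step sizes, label smoothing, class reweighting, adaptive optimizers, or heads computed from stored second moments (McDonnell et al., 2023).

**Decoder Architecture.** Proposition 3.3(c) uses one gate per hypothesis. We do not know whether a small nonlinear decoder can do the same for all large-margin halfspaces.

## 6 Conclusion

Under class-incremental gradient flow on a linear head, no frozen representation avoids an exponential worst-case sample cost, even when the label is a single input attribute. The representation either lets the second class overwrite the first or leaves the examples too independent to generalize. On the same tasks, a nonlinear head removes this cost.

## Appendix A: Proof of Theorem 3.1

Fix $q=2^{16}$. We choose absolute constants in the order $T_1,T_2,T_3,\kappa,\delta,n_0,c,d_0$. Each of $\kappa,\delta,c$ is sufficiently small, and each of $n_0,d_0$ sufficiently large, given the earlier choices. The positive absolute constants $C,c_0,c_1,\dots$ do not depend on these five, and they depend on $T_1,T_2,T_3$ only where stated. The value of $C$ may change between lines.

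### A.1 Reductions

**Small samples.** Take three inputs whose first two coordinates are $(-,-)$, $(+,-)$ and $(-,+)$, with probabilities $\frac12,\frac14,\frac14$. With probability $2^{-n}$ only the first input is sampled, and then the tasks $y=x_1$ and $y=x_2$ produce the same predictor. One of these tasks therefore has error at least $2^{-n-3}$. So we assume $n\ge n_0$.

**Nonzero kernel.** Append a small constant coordinate to $\phi$ so that $K$ vanishes nowhere. There are finitely many labelled samples and test points, and the logits depend continuously on $\phi$. Hence a small enough perturbation increases the error on no task, and it suffices to treat the perturbed map.

**Comparable norms.** Group the inputs according to whether $t\|\phi(x)\|^2$ lies in $(0,1]$, $(1,2]$, $(2,4]$, and so on. The largest group $X_0$ has at least $2^{(1-2c)d}$ elements. All our tasks will be supported on $X_0$. Replacing $(\phi,t)$ by $(\phi/s,s^2t)$ preserves the final logits. We may therefore assume that on $X_0$,
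$$\|\phi\|\le1,\qquad t\ge1,\qquad\text{and either } t=1\text{ or }\|\phi\|^2\ge\tfrac12 .\tag{2}$$
Put $L=\log(1+t)$.

**Two facts about convex gradient flows.** If the flow of a convex $F$ takes $w_0$ to $w_1$ in time $t$, then for every $z$,
$$\|w_1-z\|^2+2tF(w_1)\le\|w_0-z\|^2+2tF(z).\tag{3}$$
Indeed, $\frac{d}{ds}\|w-z\|^2\le2(F(z)-F(w))$ and $F(w)$ is nonincreasing. Also, since $\nabla F$ is monotone, adding a forcing term $\xi(s)$ to (1) moves its solution by at most $\int\|\xi\|\,ds$.

### A.2 Weakly Overlapping Examples Act as Votes

Call a distribution on $X_0$ *$r$-diffuse* if $(\mathbb E|\langle v,\phi(x)\rangle|^q)^{1/q}\le r\|v\|$ for all $v$. For a sample, let $\Phi$ be the matrix with columns $\phi(x^j)$. Let $\mathbf K=\Phi^\top\Phi$, and let $\mathbf K^\circ$ be its off-diagonal part.

**Lemma A.1.** *For $m$ independent points from an $r$-diffuse distribution with $mr^2\le10^{-6}$, we have $\|\mathbf K^\circ\|\le1/4$ with probability at least $1-2/m$.*

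*Proof.* Let $R=8^4=q/16$ and $\lambda_k=4(m/k)^{1/4}$. For each index set $J$, fix a $\frac12$-net of the unit sphere of $\mathbb R^J$ with at most $5^{|J|}$ points. There are at most $(5em/k)^k$ pairs $(J,v)$ with $|J|\le k$ and $v$ in the net.

Fix such a pair and condition on the points in $J$. The events $|\langle\phi(x^i),\Phi v\rangle|>\lambda_kr\|\Phi v\|$, for $i\notin J$, are independent and have probability at most $\lambda_k^{-q}$. The probability that more than $k/R$ of them occur is at most
$$\big(eR(m/k)\lambda_k^{-q}\big)^{k/R}\le\big(4^{-8}(k/m)^2\big)^k .$$
The union over all $k$ and all pairs has probability at most $\sum_k(k/2m)^k\le2/m$. Assume that we are outside this union.

Let $\Gamma(k,l)$ be the largest norm of a submatrix $\mathbf K_{I\times J}$ with $I,J$ disjoint, $|I|\le k$ and $|J|\le l$. Put $k'=\lfloor k/R\rfloor$. Passing to the net and separating the exceptional rows gives, for $l\le k$,
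$$\Gamma(k,l)\le2\Gamma(k',l)+8(mk)^{1/4}r\|\mathbf K\|^{1/2}.$$
Apply this with $l=k$ and $l=k'$, using the symmetry of $\Gamma$. We obtain $\Gamma(k,k)\le4\Gamma(k',k')+24(mk)^{1/4}r\|\mathbf K\|^{1/2}$. Iterating down to $\Gamma(0,0)=0$ yields $\Gamma(m,m)\le48\sqrt m\,r\|\mathbf K\|^{1/2}$.

The matrix $\mathbf K^\circ$ is four times the average of $\mathbf K_{I\times I^c}$, padded with zeros, over all subsets $I$. Hence $\|\mathbf K^\circ\|\le0.192\,(1+\|\mathbf K^\circ\|)^{1/2}$, which implies the claim. ∎

The solution of (1) is $w=\Phi\alpha$, where $\dot\alpha_j=y^j\sigma(-y^j(\mathbf K\alpha)_j)$ while the class of example $j$ is being trained, and $\dot\alpha_j=0$ otherwise. An example $x$ trained in isolation would have a coefficient of magnitude $a_x(s)$, where
$$\dot a_x=\sigma(-\gamma a_x),\qquad a_x(0)=0,\qquad\gamma=\|\phi(x)\|^2 .$$
Integration gives $a_x+(e^{\gamma a_x}-1)/\gamma=s$, so $1+\gamma s/2\le e^{\gamma a_x}\le1+\gamma s$. Write $a(x)=a_x(t)$. By (2), for $s\le t$,
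$$\frac1{2(1+s)}\le\dot a_x(s)\le\frac4{1+s},\qquad\frac L2\le a(x)\le4L .\tag{4}$$
Let $\alpha^0(s)$ be the vector of signed isolated coefficients. Its final value defines the *sum of votes*
$$f^0(x)=\sum_jy^jg_x(x^j),\qquad g_x(x')=a(x')K(x,x').$$

**Lemma A.2.** *Suppose the input distribution is $r$-diffuse and $nr^2\le10^{-6}$. Let $\chi^2=\mathbb EK(x,x')^2$ for independent inputs $x,x'$. There is an event $\mathcal E$ of probability at least $1-2/n$ such that, at the end of training,*
$$\mathbb E\big[\|\alpha-\alpha^0\|1_{\mathcal E}\big]\le CL(n\chi+n^{3/2}r^2).$$
*For an independent test point from any $r$-diffuse distribution,*
$$\mathbb E\big[|f(x)-f^0(x)|1_{\mathcal E}\big]\le CLr(n\chi+n^{3/2}r^2).$$

*Proof.* Let $\mathcal E=\{\|\mathbf K^\circ\|\le1/4\}$ and $\Delta=\int_0^{2t}\|\mathbf K^\circ\dot\alpha^0\|\,ds$. We first show that $\|\alpha-\alpha^0\|\le8\Delta$ on $\mathcal E$.

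If $t=1$, then $\|\dot\alpha-\dot\alpha^0\|\le\frac5{16}\|\alpha-\alpha^0\|+\Delta/4$, because $\sigma$ is $\frac14$-Lipschitz. Grönwall's inequality gives the bound.

Otherwise $\mathbf K\succeq I/4$. Put $\tilde\alpha=\alpha^0-\mathbf K^{-1}\mathbf K^\circ\alpha^0$, so that $\mathbf K\tilde\alpha=\operatorname{diag}(\mathbf K)\alpha^0$. Then $\Phi\tilde\alpha$ solves (1) with the forcing term $-\Phi\mathbf K^{-1}\mathbf K^\circ\dot\alpha^0$, whose norm is at most $2\|\mathbf K^\circ\dot\alpha^0\|$. Thus $\|\Phi(\alpha-\tilde\alpha)\|\le2\Delta$ and $\|\alpha-\tilde\alpha\|\le4\Delta$. Since also $\|\tilde\alpha-\alpha^0\|\le4\Delta$, the bound follows.

At time $s$ into either phase, $\dot\alpha^0_j=h(x^j,y^j)$ for a fixed function $h$ with $|h|\le4/(1+s)$. Diffuseness gives $\|\mathbb E[h\phi]\|\le r\|h\|_\infty$. Conditioning on $x^j$ in row $j$, we get
$$\mathbb E\|\mathbf K^\circ\dot\alpha^0\|^2\le\|h\|_\infty^2(n^2\chi^2+n^3r^4).$$
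Taking square roots and integrating proves the first claim. The second follows because $\|\Phi\|\le2$ on $\mathcal E$. ∎

**Lemma A.3.** *Suppose the input distribution is $r$-diffuse. Fix $x\in X_0$ and $y\in\{-1,1\}$. Let $\mu_x$ and $s_x$ be the mean and standard deviation of $f^0(x)$. Then*
$$\Pr\big[yf^0(x)\le y\mu_x-s_x+CLrn^{0.01}\big]\ge0.09 .$$

*Proof.* Each summand has $L^q$ norm at most $4Lr$. Clip the summands at $\pm\beta$, where $\beta=4Lrn^{0.01}$. Each changes with probability at most $n^{-q/100}$, and by at most $\beta/n$ in $L^2$ by Hölder's inequality. So the mean and standard deviation of the sum change by at most $\beta$.

Let $S$ be the clipped version of $yf^0(x)$, with mean $\mu$ and standard deviation $s$. If $s\ge40\beta$, the Berry–Esseen theorem gives $\Pr[S\le\mu-s]\ge0.15-2\beta/s\ge0.1$. Otherwise Chebyshev's inequality gives $\Pr[S\le\mu-s+120\beta]\ge3/4$. ∎

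### A.3 The Case of a Large Cap

A *cap* is a triple $(G,\theta,r)$ with $\emptyset\ne G\subseteq X_0$, $\|\theta\|=1$, $r\ge n^{-0.95}$ and $\langle\theta,\phi(x)\rangle\ge r$ on $G$. Call it *large* if $|G|\ge2^{d/2}$ and $r\ge2^{-cd}$.

If $n>2^{cd}$, then condition 2 of the theorem holds, and a large cap exists. Indeed, $\|\phi\|^2\ge2^{-cd/2}$ on $X_0$, so each $\phi(x)$ has a coordinate of magnitude at least $2^{-0.6cd}$. Take the most frequent such signed coordinate as $\theta$. It serves at least $|X_0|/(2D+2)$ inputs.

In this subsection we assume that a large cap exists. We use no upper bound on $n$.

**The task.** Choose, among all caps, one that maximizes $r|G|^\delta$. Since $r\le1$, it satisfies $|G|\ge2^{d/2-cd/\delta}\ge2^{d/4}$. By maximality, for every unit vector $v$ and every $\lambda\ge1$,
$$\Pr_{x\in G}[\langle v,\phi(x)\rangle\ge\lambda r]\le\lambda^{-1/\delta}.\tag{5}$$
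For $\delta\le1/(2q)$, integration gives $\mathbb E_G|\langle v,\phi\rangle|^q\le3r^q$.

Write $\phi=r\theta+\psi$. For $\lambda>0$ and a unit vector $v\perp\theta$, apply (5) to $(\theta+\lambda v)/\sqrt{1+\lambda^2}$. This gives
$$\Pr_G[\langle v,\psi\rangle\ge\lambda r]\le(1+\lambda^2)^{-1/(2\delta)}.$$
By (5), the same bound holds for the nonnegative variable $\langle\theta,\psi\rangle$. Integrating these tails gives $\mathbb E_G\langle v,\psi\rangle^2\le8\delta r^2\|v\|^2$ for all $v$.

By subadditivity of entropy, some coordinate has at least $1/4$ bit of entropy on $G$. Each of its two values then has frequency at least $1/25$. Use this coordinate as the label, and let $\nu_\pm$ be uniform on the two parts of $G$. Draw inputs from $\kappa\nu_++(1-\kappa)\nu_-$, with $\kappa\le1/20$. Both $\nu_\pm$ are $2r$-diffuse, and
$$\mathbb E_{\nu_\pm}\langle v,\psi\rangle^2\le200\,\delta r^2\|v\|^2 .\tag{6}$$
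Put $T=nr^2$. We show that the error on the positive class is at least $1/20$.

**Small $T$.** Suppose $T\le T_1$, where $T_1$ is a sufficiently small constant. By (4), $\bar a=\mathbb E[y\,a(x)]$ lies in $[-4L,-L/4]$. By (6), $\mathbb E[ya\phi]$ is within $CL\sqrt\delta\,r$ of $\bar ar\theta$. Since $\mu_x=n\langle\phi(x),\mathbb E[ya\phi]\rangle$, a second use of (6) gives $\mathbb E_{\nu_+}|\mu_x-\bar aT|\le C\sqrt\delta\,LT$. So $\mu_x\le-LT/5$ with $\nu_+$-probability at least $0.99$.

Also $rn^{0.01}\le Tn^{-0.04}$. Lemma A.3 therefore shows that, for $x\sim\nu_+$, we have $f^0(x)\le-LT/10$ with probability at least $0.08$.

By (6), $\chi\le2r^2+C\sqrt\delta\,r$. Lemma A.2 now gives $\mathbb E[|f-f^0|1_{\mathcal E}]\le CLT(\sqrt\delta+\sqrt T)$. By Markov's inequality, $\Pr[f(x)\le0]\ge1/20$.

**Larger $T$.** Suppose $T>T_1$, and put $H=\log(2+tT)$. Let $u$ and $w$ be the weights after the first and second phases. The comparators $z=\pm H\theta/r$ satisfy $tF_\pm(z)\le r^{-2}$, so (3) gives
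$$r\|u\|\le4H,\qquad r\|w\|\le7H .\tag{7}$$
We claim that, with probability at least $1/2$,
$$r\langle w,\theta\rangle\le-c_1H,\tag{8}$$
where $c_1$ may depend on $T_1,T_2,T_3$. This suffices. Indeed, $f(x)=r\langle w,\theta\rangle+\langle w,\psi(x)\rangle$, and by (6) and (7) the last term has second moment at most $C\delta H^2$. So under (8), at least half of $\nu_+$ is misclassified.

Let $n_\pm$ be the class sizes and $\bar\phi$ the mean feature vector of the negative examples. With probability at least $1/2$, all of the following hold:

- $\kappa n/2\le n_+\le2\kappa n$.
- $\|\bar\phi-r\theta\|\le Cr(\sqrt\delta+T^{-1/2})$. This is Markov's inequality, since the second moment given the labels is at most $200\delta r^2+1/n_-$.
- If $T\le T_3$, the positive examples satisfy the conclusion of Lemma A.1.

Assume these events. Let $\bar m=-\langle w,\bar\phi\rangle$ be the mean final margin on the negative examples. Jensen's inequality and (3) with $z=-h\theta/r$ give, for all $h\ge0$,
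$$\ell(\bar m)\le\ell(h)+\frac{(r\|u\|+h)^2}{tT}.\tag{9}$$
For $h=H$, the right side is at most $(1+25H^2)/(e^H-2)$. Hence $\bar m\ge H/2$ whenever $tT$ is at least a large constant $T_2$.

If $T>T_3$, for a sufficiently large constant $T_3\ge T_2$, then
$$-r\langle w,\theta\rangle\ge\bar m-\|w\|\,\|\bar\phi-r\theta\|\ge H/4,$$
which proves (8).

It remains to treat $T_1<T\le T_3$. In the rest of this subsection, constants may depend on $T_1,T_2,T_3$. First,
$$r\|u\|\le C\sqrt\kappa\,H .\tag{10}$$
For $t=1$, this follows from (3) with $z=0$. Otherwise the Gram matrix of the positive examples is at least $I/4$. So some $z$ with $\|z\|\le2L\sqrt{n_+}$ has margin $L$ on all of them, and $tF_+(z)\le n_+$. Now (3) and $L\le CH$ give (10).

Next, $\bar m\ge c_2H$. We have shown this when $tT\ge T_2$. Otherwise $H\le C$, and (10) makes $r\|u\|\le h$ for $h=T_1/32$. Then (9) gives
$$\log2-\bar m/2\le\ell(\bar m)\le\log2-h/4+h/8,$$
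so $\bar m\ge h/4$. Since $\|\bar\phi\|\le Cr$, we conclude that $r\|w\|\ge c_3H$.

Finally, let $W=\sum_{y^j=-1}|\alpha_j|$. During the second phase, $\frac d{ds}\|w\|^2=2\sum_jm_j\sigma(-m_j)$, where the $m_j$ are the current margins of the negative examples. Since $m\sigma(-m)\le\lambda\sigma(-m)+e^{-\lambda}$ for all $m$ and $\lambda$,
$$r^2\|w\|^2\le r^2\|u\|^2+2\lambda r^2W+2tTe^{-\lambda}.$$
Take $\lambda$ to be $H$ plus a sufficiently large constant. With (10), this gives $r^2W\ge c_4H$. The cap condition then yields
$$r\langle w,\theta\rangle\le r\|u\|-r^2W\le-c_4H/2,$$
which proves (8).

### A.4 The Case of No Large Cap

Now $n\le2^{cd}$, so every cap has fewer than $2^{d/2}$ points. Consider any mixture of uniform distributions on subsets of $X_0$ of size at least $2^{0.8d}$. For a unit vector $v$, the event $|\langle v,\phi\rangle|\ge n^{-0.95}$ has probability at most $2^{1-0.3d}\le n^{-q}$. The mixture is therefore $r$-diffuse with $r=2n^{-0.95}$.

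Call $x\in X_0$ *noisy for $B$* if $\mathbb E_{x'\in B}K(x,x')^2>n^{-2.5}$.

Suppose there are sets $A,B\subseteq X_0$ of size at least $2^{0.8d}$ such that every point of $A$ is noisy for $B$. Draw inputs from the equal mixture of the uniform distributions on $A$ and $B$. Label them by a coordinate whose two values each have frequency at least $1/25$ in $A$.

Diffuseness gives $\mathbb E_A|\mu_x|\le CLn^{-0.9}$. For $x\in A$, (4) gives $s_x^2\ge L^2n^{-1.5}/8-\mu_x^2/n$. By Lemma A.3, a uniform test point in $A$ has $yf^0(x)\le-Ln^{-0.75}/4$ with probability at least $0.08$. By Lemma A.2 with $\chi\le r$, we have $\mathbb E[|f-f^0|1_{\mathcal E}]\le CLn^{-0.9}$. So this task has error at least $1/40$.

We may therefore assume that no such $A,B$ exist. Then every mixture of two uniform distributions on subsets of $X_0$ of size at least $2^{0.9d}$ has
$$\chi^2\le n^{-2.5}+2^{1-0.1d}\le2n^{-2.5}.$$
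Lemma A.2 gives $\mathbb E[\|\alpha-\alpha^0\|1_{\mathcal E}]\le CLn^{-1/4}$. Fix any constant $\eta>0$, and take $n_0$ large accordingly. By Markov's inequality, Cauchy–Schwarz and (4), every task with such a marginal satisfies, with probability at least $1-\eta$,
$$|f(x)-f^0(x)|\le\eta\Big(\sum_jg_x(x^j)^2\Big)^{1/2}\quad\text{for all }x\in X_0 .\tag{11}$$
The next subsection completes the proof using only (11) and the fact that $g$ vanishes nowhere.

### A.5 Sums of Votes Do Not Generalize

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For a real random variable $Y$ and $\tau>0$, put $z=\operatorname{clip}(Y/\tau)$ and
$$Q(Y,\tau)=n|\mathbb Ez|+n\mathbb Ez^2,\qquad\Lambda(Y,\tau)=n\mathbb E|z| .$$
Informally, $Q$ measures the size of a sum of $n$ copies of $Y$, and $\Lambda$ measures its size without cancellation.

The quantity $Q$ is convex in the law of $Y$, is continuous in $\tau$, and tends to zero as $\tau\to\infty$. The quantity $\Lambda$ is nonincreasing in $\tau$, and $Q/2\le\Lambda\le\sqrt{nQ}$. Moreover, for $b\ge1$,
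$$Q(Y,b\tau)\ge Q(Y,\tau)/b^2,\qquad\Lambda(Y,b\tau)\le\Lambda(Y,\tau)/b+Q(Y,\tau).\tag{12}$$
To verify (12), put $z'=\operatorname{clip}(Y/(b\tau))$. The inequalities $z^2+|z-bz'|\le b^2z'^2$ and $|z'|\le|z|/b+z^2$ hold pointwise, as one sees by separating $|Y|\le\tau$ from $|Y|>\tau$.

**Lemma A.4.** *There is $c_0\in(0,1)$ such that, if $Q(Y,\tau)\ge1/4$ and $\mathbf Y=(Y_1,\dots,Y_n)$ consists of $n\ge2$ independent copies of $Y$, then*
$$\Pr\Big[\big|\textstyle\sum_jY_j\big|\ge c_0(\tau+\|\mathbf Y\|)\Big]\ge c_0 .$$

*Proof.* Increase $\tau$ until $Q=1/4$, and rescale so that $\tau=1$. Put $U=Y1_{|Y|\le1}$. Each of $n\Pr[|Y|>1]$, $n\mathbb EU^2$ and $n|\mathbb EU|$ is at most $1/4$. Let $p=n\Pr[|Y|>10]$.

For each $j$, consider the event that $|Y_j|>10$, all other $|Y_l|$ are at most $1$, $|\sum_{l\ne j}U_l|\le2$ and $\sum_{l\ne j}U_l^2\le4$. The last three conditions are independent of $Y_j$ and hold with probability at least $1-\frac14-\frac5{64}-\frac1{16}\ge\frac12$. These $n$ events are disjoint, and on each of them $|\sum Y_l|\ge(1+\|\mathbf Y\|)/2$. Their total probability is at least $p/2$.

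Now put $Z=\operatorname{clip}(Y/10)$. We have $n\mathbb EZ^2\le1/4$ and $n|\mathbb EZ|\le1$, and by (12) these two quantities sum to at least $1/400$. So $\mathbb E(\sum Z_j)^2$ is bounded below, and $\mathbb E(\sum Z_j)^4$ is bounded above, by positive absolute constants. The Paley–Zygmund inequality gives $\Pr[|\sum Z_j|\ge c_5]\ge c_5$.

By Markov's inequality, $\sum Z_j^2\le1/c_5$ except with probability $c_5/4$. Also $Y_j=10Z_j$ for all $j$ except with probability $p$. Hence $|\sum Y_j|\ge10c_5$ and $\|\mathbf Y\|\le10/\sqrt{c_5}$ with probability at least $3c_5/4-p$. Since $\max(p/2,\,3c_5/4-p)\ge c_5/4$, the lemma follows. ∎

**An extremal pair of sets.** Write $Q_x(B,\tau)$ and $\Lambda_x(B,\tau)$ for the quantities above when $Y=g_x(x')$ and $x'$ is uniform in $B$. Fix $k=100$ and $b=2^{25}$.

A *state* is a triple $(A,B,M)$ with $\emptyset\ne A\subseteq B\subseteq X_0$ and $M\ge b$, such that every $x\in A$ has a scale $\tau_x$ with
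$$Q_x(B,\tau_x)\ge1,\qquad\Lambda_x(B,\tau_x)\le M .$$
By increasing $\tau_x$, we may always arrange $Q_x(B,\tau_x)=1$. The *cost* of the state is $M|B|/|A|^{1+1/k}$.

Since $g$ vanishes nowhere, $Q_x(X_0,\tau)\ge n$ for small $\tau$. Together with $\Lambda\le\sqrt{nQ}$, this shows that $(X_0,X_0,\sqrt n)$ is a state. Fix a state $(A,B,M)$ that costs no more than this one and less than twice the infimum of all costs. Its cost is at least $|A|^{-1/k}$, so
$$|B|\ge|A|\ge n^{-50}|X_0|\ge2^{(1-52c)d}.$$
For $x\in A$, let $\pi_x$ be the distribution on $B$ proportional to $|\operatorname{clip}(g_x(\cdot)/(b\tau_x))|$.

**Claim.** *Suppose $\emptyset\ne A'\subseteq A$, $A'\subseteq B'\subseteq B$, and $Q_x(B',\tau_x)\ge2b^3$ for all $x\in A'$. Then*
$$\max_{x\in A'}\pi_x(B')\cdot(|A|/|A'|)^{1+1/k}>b/4 .\tag{13}$$

To prove this, note that $Q_x(B',b\tau_x)\ge2b$ by (12). So $M'=\max_{x\in A'}\Lambda_x(B',b\tau_x)$ is at least $b$, and $(A',B',M')$ is a state. By (12) and $M\ge b$,
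$$|B'|\Lambda_x(B',b\tau_x)=\pi_x(B')\,|B|\,\Lambda_x(B,b\tau_x)\le2\pi_x(B')|B|M/b .$$
The new state costs more than half as much as the fixed one, which gives (13).

**A balanced block.** The weights defining $\pi_x$ are at most one, and by (12) they sum to at least $|B|/(2b^2n)$. Hence each $\pi_x$ has at least $(1-54c)d$ bits of entropy. The same holds for the uniform distributions on $A$ and $B$.

Take $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Call a block *balanced* for a distribution if each of its $2^k$ patterns has probability in $[2^{-k-1},2^{-k+1}]$. For each distribution above, subadditivity shows that the entropy of a block is on average at least $k-108ck$. By Markov's and Pinsker's inequalities, at least $99\%$ of the blocks are balanced for it, since $c$ is small.

By averaging, some block is balanced for $A$, for $B$, and for $\pi_x$ for every $x$ in a set $A_1\subseteq A$ with $|A_1|\ge\frac34|A|$. Fix this block, and let $B_v$ be the part of $B$ with pattern $v$ on it.

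**Most points have a strong distant part.** Suppose $x\in A_1$ has pattern $u$ and $Q_x(B_v,\tau_x)<1/2$ for all $v\ne\pm u$. Convexity and balance then give
$$Q_x(B_u\cup B_{-u},\tau_x)\ge2^{k-3}\ge2b^3 .$$
If there were at least $|A|/4$ such points, a set $A'$ of at least $2^{-k-2}|A|$ of them would share a pattern $u$. With $B'=B_u\cup B_{-u}$, the left side of (13) would be at most $2^{2-k}(2^{k+2})^{1+1/k}\le64$. This is impossible, so there are fewer than $|A|/4$ such points.

**Most points receive only weak votes from $A$.** Suppose at least $|A|/4$ points $x\in A$ had $Q_x(B',\tau_x)\ge2b^3$, either for $B'=A$ or for $B'=\{x'\in A:x'_i=x_i\}$ with some $i$ in the block. There are at most $2k+1$ possible sets $B'$, so one of them would serve at least $|A|/804$ points. This again contradicts (13).

Consequently, at least $|A|/4$ points $x\in A$ have both of the following properties, where $u$ denotes the pattern of $x$:

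(i) $Q_x(B_v,\tau_x)\ge1/2$ for some $v\ne\pm u$.

(ii) $Q_x(B',\tau_x)<2b^3$ for $B'=A$, and for $B'=\{x'\in A:x'_i=x_i\}$ for every $i$ in the block.

**The hard task.** For a pattern $v$ and a coordinate $i$ in the block, define a task $P_{v,i}$ as follows. Draw $x'$ uniformly from $B_v$ with probability $1-\kappa$, and uniformly from $A$ otherwise. Label it $y=-v_ix'_i$. All of $B_v$ is negative, and by balance the positive class has probability at least $\kappa/4$. Both sets have at least $2^{0.9d}$ elements, so (11) applies. We use it with $\eta=c_0/8$.

Fix $x$ satisfying (i) and (ii), and take $v$ from (i). Since $v\ne\pm u$, the block contains coordinates $i$ and $i'$ with $x_i=v_i$ and $x_{i'}\ne v_{i'}$. The tasks $P_{v,i}$ and $P_{v,i'}$ give $x$ opposite labels. Couple their samples by using the same inputs, drawn from the same components. In the two tasks,
$$f^0(x)=-S+R_i\qquad\text{and}\qquad f^0(x)=-S+R_{i'} .$$
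Here $S=\sum_jY_j$, where $Y_j$ equals $g_x(x^j)$ for a draw from the component $B_v$ and zero otherwise. The terms $R_i,R_{i'}$ are the signed votes of the draws from the component $A$.

By (i) and Lemma A.4, $|S|\ge c_0(\tau_x+\|\mathbf Y\|)$ with probability at least $c_0$.

Put $z=\operatorname{clip}(g_x(x')/\tau_x)$. Property (ii) and the identity $x_ix'_i=2\cdot1\{x'_i=x_i\}-1$ give, for either labelling,
$$n\mathbb E_Az^2\le2b^3,\qquad n|\mathbb E_A[yz]|\le6b^3 .$$
Thus no vote from the component $A$ is clipped, except with probability $2\kappa b^3$. The clipped signed sum has mean at most $6\kappa b^3$ in absolute value. Its variance and its expected sum of squares are at most $2\kappa b^3$. As $\kappa$ is small, with probability at least $1-c_0/4$, each of $|R_i|$, $|R_{i'}|$ and the Euclidean norm of these votes is at most $c_0\tau_x/4$.

With probability at least $c_0/2$, these bounds, the bound on $S$, and (11) for both tasks all hold. Both trained logits at $x$ then have the sign of $-S$, so one of the two tasks misclassifies $x$.

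Each such $x$ has test probability at least $\kappa/|A|$, and there are at least $|A|/4$ of them. The errors of the $k2^k$ tasks $P_{v,i}$ therefore sum to at least $\kappa c_0/8$. One of them has error at least $\kappa c_0/(8k2^k)\ge c$. This completes the proof of Theorem 3.1. ∎

## Appendix B: Proof of Theorem 3.2

Call a nonempty set $B$ *one-sided* if some nonconstant $h\in\mathcal H$ equals $1$ on $B$. For such a set, let $\nu_B$ minimize $\|\mathbb E_\nu\phi\|^2$ over distributions $\nu$ on $B$. Put $\mu_B=\mathbb E_{\nu_B}\phi$ and $e_B=\|\mu_B\|^2\le1$. First-order optimality gives $\langle\mu_B,\phi(x)\rangle=e_B$ on the support of $\nu_B$. Hence
$$\mathbb E_{\nu_B}[\phi\phi^\top]\,\mu_B=e_B\mu_B .\tag{14}$$

Take any $h\in\mathcal H$ that equals $1$ on $B$, and any $x$ with $h(x)=0$. Consider the task in which $\nu_0$ is the point mass at $x$ and $\nu_1=\nu_B$. The first phase leaves $w=0$. Each example in the second phase is independent of the current weights, so by (14) the mean weight vector remains a multiple of $\mu_B$.

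If $e_B=0$, the mean prediction is zero and the risk is at least $1/2$. So $e_B>0$. Solving the scalar recursion gives
$$\mathbb Ef=\beta U_B,\qquad U_B=\frac{\langle\mu_B,\phi(\cdot)\rangle}{e_B},\qquad\beta=1-\prod_j(1-\eta_je_B)\le ne_B,$$
where the product runs over the second phase. By Jensen's inequality,
$$2\varepsilon\ge(1-\beta)^2+\beta^2U_B(x)^2\ge\frac{U_B(x)^2}{1+U_B(x)^2}.$$
Writing $\operatorname{cap}(B)=1/e_B$, we obtain
$$|U_B(x)|\le\rho,\qquad n\ge(1-\sqrt{2\varepsilon})\operatorname{cap}(B).\tag{15}$$

Suppose some $h\in\mathcal H$ splits a one-sided set $B$ into nonempty parts $B_1,B_2$ with capacities $a_1\ge a_2$. By closure under complement, (15) gives $U_{B_1}\le\rho$ on $B_2$. Every nonnegative measure $\alpha$ on $B$ with total mass $s$ satisfies
$$2s-\Big\|\sum_x\alpha(x)\phi(x)\Big\|^2\le2s-s^2e_B\le\operatorname{cap}(B).$$
Take $\alpha=a_1\nu_{B_1}+(1-\rho)a_2\nu_{B_2}$. The squared norm is at most $a_1+(1-\rho)^2a_2+2\rho(1-\rho)a_2$, so
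$$\operatorname{cap}(B)\ge a_1+(1-\rho)^2a_2=a_1+(2^p-1)a_2 .$$

Since $0<p\le1$, we have $(s+s')^p\le s^p+(2^p-1)s'^p$ whenever $s\ge s'>0$. Singletons have capacity at least one. Induction on $|B|$ now gives $\operatorname{cap}(B)\ge|B|^p$ for every one-sided set of pairwise inequivalent inputs. The larger side of a nonconstant $h$ contains such a set of size at least $N/2$, and (15) proves the lower bound.

For the upper bound, let $\phi(x)$ be the indicator of the equivalence class of $x$, and take $\eta_j=1$. The prediction is wrong only on positive equivalence classes absent from the sample. If these classes have $\nu_1$-probabilities $p_i$, the risk is $\frac12\sum_ip_i(1-p_i)^n\le N/(2en)$. ∎

## Appendix C: Proof of Proposition 3.3

**(a)** Let codebook $i$ read $x_i$, so that $\phi(x)=d^{-1}\sum_ie_{i,x_i}$. Some $z$ with $\|z\|^2=2d^2\log^2n$ has margin $\log n$ on every example. By (3), the final summed loss is at most $\log^2n+1$, so there are $O(\log^2n)$ training errors.

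The logit is affine in $x$, so the events $\{yf(x)\le0\}$ form a class of VC dimension at most $d+1$. We use the relative-deviation bound (Anthony and Bartlett, 1999, Chapter 5): with probability at least $1-1/n$, every event in a class of VC dimension $V\ge1$ has probability at most twice its empirical frequency plus $O(V\log n/n)$. The claim follows.

**(b)** Every sampled input is classified correctly. The expected mass of the unsampled inputs is $\sum_xP(x)(1-P(x))^n\le2^d/(en)$.

**(c)** This is a continuous-time multiplicative-weights argument. Let $\pi=\operatorname{softmax}(z)$, let $*$ index the true labelling function, and put $\Delta_l=z_*-z_l$. Let $m_j=y^jf_z(x^j)\in[-1,1]$, and let $V=\sum_j\sigma(-m_j)(1-m_j)\ge0$. Here and below, sums run over the class currently being trained. Differentiation gives
$$\dot\Delta_l=\pi_*(1-e^{-\Delta_l})V+2\pi_l\sum_{j:\,l(x^j)\ne y^j}\sigma(-m_j).$$
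By comparison, $\Delta_l$ stays nonnegative, and it is therefore nondecreasing through both phases. In particular, $\pi_*\ge1/(2d)$.

If $l$ is wrong on some example of the current class, then $\dot\Delta_l\ge\pi_l/2\ge e^{-\Delta_l}/(4d)$. Thus $e^{\Delta_l}\ge t/(4d)\ge8d$ from the end of that phase onward. At the end of training, the functions inconsistent with the sample have total weight at most $1/4$.

At a misclassified test point, the wrong functions have total weight at least $1/2$, so the consistent wrong ones have weight at least $1/4$. By Markov's inequality, the error is at most four times the largest error of a consistent function. That largest error exceeds $s$ with probability at most $2de^{-ns}$, so its expectation is at most $(1+\log2d)/n$. ∎
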